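# Tight Conditional Lower Bounds for Nonmonotonic Logics between Probabilistic Logic under Coherence and Model-Theoretic Probabilistic Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz placed probabilistic versions of System $Z$ and of lexicographic entailment between entailment under coherence and model-theoretic entailment. The two outer logics are in coNP, while the two inner ones are complete for classes that are believed to be larger. We determine how much of this increase a better design could avoid. We consider all consistent logics in this interval that obey System $P$, on g-coherent knowledge bases with at most $m$ conditional constraints. Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we find the exact level of the Boolean hierarchy, and the exact number of NP oracle calls, forced by each combination of five postulates. Negation Rationality, a weak form of Rational Monotonicity, already forces level $2m+1$. System $Z$ attains this level and is thus optimal for every $m$. Excluding inheritance blocking forces level $m^2-m+3$, and the two requirements together force level $m^2+m+1$. We construct logics that attain both bounds. They use $2\log_2 m+O(1)$ oracle calls, whereas lexicographic entailment needs at least $m+1$ under the same assumption.

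## 1 Introduction

There are two standard ways of reasoning from interval bounds on conditional probabilities. Model-theoretic probabilistic logic passes all logical properties of a class on to its subclasses, and so it derives empty intervals for exceptional subclasses. Probabilistic logic under coherence avoids such inconsistencies, but it does not even conclude that red birds fly if birds do. In both logics, deciding entailment is in coNP [3, 8].

Lukasiewicz [16] introduced two logics between them, which generalize Pearl's System $Z$ [18] and Lehmann's lexicographic entailment [13]. He showed that both repair three defects of entailment under coherence. They satisfy Rational Monotonicity (*RM*) and Irrelevance (*Irr*), and they agree with model-theoretic entailment whenever the conditioning event can have positive probability (*Agr*). Lexicographic entailment also avoids inheritance blocking, a property that we formalize as a postulate *Inh*.

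Entailment in System $Z$ is complete for polynomial time with parallel access to NP, and lexicographic entailment is complete for $\mathrm{P^{NP}}$. See Eiter and Lukasiewicz [7] for the classical case and Lukasiewicz [17] for the probabilistic one. These are the closest earlier results that we know. Each concerns one particular semantics. They leave open whether some other logic in the same interval has the same good properties at a lower cost, perhaps even within coNP.

In this paper, we prove lower bounds for all *intermediate logics*, that is, for all consistent logics in this interval that obey System $P$. We do not assume that a logic is defined by rankings or that it is invariant under any change of syntax. The results are shown in Table 1. There, *NR* is Negation Rationality [12], which follows from *RM*. Level $k$ is the class $\mathrm{coBH}_k$ of the Boolean hierarchy, so that level 1 is coNP.

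| Row | Required | May be added at no cost | Level $k(m)$ | NP oracle calls |
|---|---|---|---|---|
| 1 | none | *Irr* | $1$ | $1$ |
| 2 | *Agr* | *Irr* | $3$ | $2$ |
| 3 | *NR* | *RM*, *Agr*, *Irr* | $2m+1$ | $\lceil\log_2(2m+2)\rceil$ |
| 4 | *Inh* | *Agr*, *Irr* | $m^2-m+3$ | $\lceil\log_2(m^2-m+4)\rceil$ |
| 5 | *Inh*, *NR* | *RM*, *Agr*, *Irr* | $m^2+m+1$ | $\lceil\log_2(m^2+m+2)\rceil$ |

Table 1: Least complexity of an intermediate logic on g-coherent knowledge bases with at most $m\ge1$ conditional constraints. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

The assumption holds unless the polynomial hierarchy collapses [20]. In detail, we make the following contributions:

- Under this assumption, no intermediate logic with *NR* saves a single level, or a single oracle call, over System $Z$, for any $m$.
- We introduce *depth entailment*, which satisfies *RM*, *Irr*, *Agr*, and *Inh*, as lexicographic entailment does. It needs only $2\log_2m+O(1)$ oracle calls. Under the assumption, it is optimal, while lexicographic entailment needs at least $m+1$ calls.
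- We construct logics that meet the bounds of the other three rows. Thus every combination of the five postulates is settled.
- The lower bounds of rows 3–5 also hold for classical default reasoning.

The main difficulty is that an arbitrary logic may regard only a few worlds of its own choice as typical and put all others on a par. This defeats reductions that fix the knowledge base and place the hard formulas in the query. We therefore put the hard formulas into the knowledge base, where they force the logic to make choices, and we catch these choices with a random query.

Section 2 fixes the logical and the computational notions. Section 3 constructs the logics for the upper bounds, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 Preliminaries

We recall the framework of [16], and then define the class of logics and the complexity measure that we study.

### 2.1 Probabilistic Knowledge Bases

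*Events* are propositional formulas over a finite set $\Phi$ of atoms, and *worlds* are truth assignments to $\Phi$. An *interpretation* $Pr$ is a probability function on the worlds. A *conditional constraint* has the form $C=(\psi|\phi)[l,u]$, with events $\psi,\phi$ and rational $l,u\in[0,1]$. If $Pr(\phi)>0$, then $Pr$ *verifies* $C$ when $Pr(\psi|\phi)\in[l,u]$, and *falsifies* $C$ otherwise. It is a *model* of $C$ iff it does not falsify $C$.

A *knowledge base* $KB=(L,P)$ has a finite set $L$ of events and a finite set $P$ of conditional constraints with nonempty intervals and pairwise inequivalent conditional events. A model of $L$ gives probability 1 to each member of $L$. We regard $\Phi$ as part of $KB$, and we call an atom *idle* iff it does not occur in $L\cup P$. We write $V(Pr)$ for the set of members of $P$ that $Pr$ falsifies.

A set $P'\subseteq P$ *tolerates* $C$ iff some model of $L\cup P'$ verifies $C$. It is *in conflict* with an event $\phi$ iff no model of $L\cup P'$ has $Pr(\phi)>0$. A member of $P$ is *free* for $\phi$ iff it lies in no inclusion-minimal subset of $P$ in conflict with $\phi$. This adapts the free formulas of Benferhat et al. [2].

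Satisfiability of Boolean combinations of linear inequalities over probabilities of events is in NP [8]. Hence one can certify in NP that some model of $L$ verifies, falsifies, or does not falsify prescribed constraints, and gives prescribed events zero or positive probability. We use this fact freely.

### 2.2 Notions of Entailment

*Logical entailment* $KB\models C$ holds iff all models of $L\cup P$ are models of $C$.

A *probability ranking* $\kappa$ maps interpretations to $\mathbb N\cup\{\infty\}$ and attains the value 0. Let $\kappa(\phi>0)$ be the least rank of an interpretation with $Pr(\phi)>0$, or $\infty$ if there is none. Let $\mathrm{Min}_\kappa(\phi)$ consist of the interpretations with $Pr(\phi)>0$ and $\kappa(Pr)=\kappa(\phi>0)<\infty$. We say that $\kappa$ *accepts* $C=(\psi|\phi)[l,u]$ iff no member of $\mathrm{Min}_\kappa(\phi)$ falsifies $C$.

A ranking is *admissible* iff it is infinite outside the models of $L$, and each $C\in P$ has a verifier whose rank is finite and smaller than that of every falsifier. By Theorems 3.1 and 3.2 of [16], $KB$ is *g-coherent* iff it has an admissible ranking, and $C$ is a *g-coherent consequence* of $KB$ iff all admissible rankings accept $C$. From now on, knowledge bases are g-coherent.

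The *$z$-partition* $(P_0,\dots,P_\ell)$ of $P$ is obtained as follows. Put $Q_0=P$, let $P_i$ consist of the members of $Q_i$ that $Q_i$ tolerates, and put $Q_{i+1}=Q_i\setminus P_i$. The ranking for *$z$-entailment* gives a model $Pr$ of $L$ the least $i$ with $V(Pr)\cap Q_i=\emptyset$. The ranking for *lex-entailment* orders the models of $L$ lexicographically by $(|V(Pr)\cap P_\ell|,\dots,|V(Pr)\cap P_0|)$. Both are infinite elsewhere. In each case, the consequences are the accepted constraints. Thus we minimize among the models with $Pr(\phi)>0$, as in Lemma 3.6 and the examples of [16].

### 2.3 Intermediate Logics

When $KB$ and a notion of entailment are fixed, we write $\varepsilon\rhd\psi$ iff $KB$ entails $(\psi|\varepsilon)[1,1]$. The postulates of System $P$ [12] take the following form in [16].

- *Ref.* $\varepsilon\rhd\varepsilon$.
- *LLE.* Logically equivalent conditioning events are interchangeable.
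- *RW.* If all models of $(\phi|\top)[l,u]$ are models of $(\psi|\top)[l',u']$, and $(\phi|\varepsilon)[l,u]$ is entailed, then so is $(\psi|\varepsilon)[l',u']$.
- *Cut* and *CM.* If $\varepsilon\rhd\varepsilon'$, then $(\psi|\varepsilon)[l,u]$ is entailed iff $(\psi|\varepsilon\wedge\varepsilon')[l,u]$ is.
- *Or.* If $\varepsilon\rhd\psi$ and $\varepsilon'\rhd\psi$, then $\varepsilon\vee\varepsilon'\rhd\psi$.

They imply the rule *And*: if $\varepsilon\rhd\psi$ and $\varepsilon\rhd\psi'$, then $\varepsilon\rhd\psi\wedge\psi'$ [12].

An *intermediate logic* assigns to each $KB$ a set of entailed constraints such that:

1. every g-coherent consequence is entailed, and every entailed constraint is a logical consequence;
2. the postulates of System $P$ hold;
3. (*consistency*) $\varepsilon\rhd\bot$ fails whenever $L\cup\{\varepsilon\}$ is satisfiable.

We study the following optional postulates.

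- *Irr.* If $\varepsilon\rhd\psi$, and the atoms of $\varepsilon'$ are idle and occur in neither $\varepsilon$ nor $\psi$, then $\varepsilon\wedge\varepsilon'\rhd\psi$.
- *Agr.* If $P$ is not in conflict with $\phi$ and $KB\models(\psi|\phi)[l,u]$, then $(\psi|\phi)[l,u]$ is entailed.
- *RM.* If $\varepsilon\rhd\psi$ holds and $\varepsilon\rhd\neg\varepsilon'$ fails, then $\varepsilon\wedge\varepsilon'\rhd\psi$.
- *NR.* If $\varepsilon\rhd\psi$, then $\varepsilon\wedge\varepsilon'\rhd\psi$ or $\varepsilon\wedge\neg\varepsilon'\rhd\psi$.
- *Inh.* If $(\beta|\alpha)[1,1]\in P$ is free for $\phi$, and $L\cup\{\phi\}$ implies $\alpha$, then $\phi\rhd\beta$.

Note that *RM* implies *NR*, since *CM* covers the case $\varepsilon\rhd\neg\varepsilon'$. The postulate *Inh* says that a subclass inherits every logical property that plays no part in making it exceptional.

**Example 2.1** As in [16], let $L=\{\mathsf{bird}\Leftarrow\mathsf{penguin}\}$, and let $P$ consist of
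$$C_1=(\mathsf{legs}|\mathsf{bird})[1,1],\quad C_2=(\mathsf{fly}|\mathsf{bird})[1,1],\quad C_3=(\mathsf{fly}|\mathsf{penguin})[0,0.05].$$
Logical entailment yields $\mathsf{penguin}\rhd\bot$, so it is not consistent. The only minimal set in conflict with $\mathsf{penguin}$ is $\{C_2,C_3\}$. Hence *Inh* demands $\mathsf{penguin}\rhd\mathsf{legs}$. This is a *lex*-consequence but not a $z$-consequence. □

### 2.4 Levels and Oracle Calls

An *instance* is a pair $x=(KB,C)$, where the g-coherence of $KB$ is a promise. A *counter* for a logic on a set $\mathcal X$ of instances is a function $c\colon\mathcal X\to\mathbb N$ such that:

- $KB$ entails $C$ iff $c(KB,C)$ is even;
- some NP machine accepts $(x,v)$ iff $c(x)\ge v$, for all $x\in\mathcal X$ and $v\in\mathbb N$.

A logic has *level* $k$ on $\mathcal X$ iff it has a counter on $\mathcal X$ that is bounded by $k$. This is the usual normal form of $\mathrm{coBH}_k$ [4]. We say that it has *level $k(m)$* iff a single counter on all instances satisfies $c(x)\le k(m)$ whenever $m\ge1$ and $|P|\le m$.

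The next lemma relates levels to adaptive calls to an NP oracle. Part (b) is the standard mind-change argument; see [1]. All algorithms are deterministic and run in polynomial time.

**Lemma 2.2**

*(a) A logic of level $k(m)$, where $k$ is a polynomial, is decidable with $\lceil\log_2(k(m)+1)\rceil$ calls.*

*(b) Suppose that a logic is decidable on $\mathcal X$ with $q(x)$ calls, where $q(x)=O(\log|x|)$ is computable in polynomial time. Then it has a counter on $\mathcal X$ with $c(x)\le2^{q(x)}$.*

**Proof.** (a) Find $c(x)$ by binary search.

(b) We may assume that the algorithm makes exactly $q=q(x)$ calls and halts in polynomial time whatever the answers are. Order the answer strings lexicographically, with "no" before "yes". Label the first string 0 if the algorithm accepts on it, and 1 otherwise. Going through the strings in order, increase the label by one whenever the output changes. The labels are at most $2^q$, and they are even exactly on accepting strings.

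Let $c(x)$ be the label of the correct string. This string is the last one all of whose "yes" answers are correct. Hence $c(x)\ge v$ iff some string with label at least $v$ has only correct "yes" answers, which is an NP condition. □

## 3 Intermediate Logics of Low Complexity

This section proves the upper bounds of Table 1. No complexity assumption is used here.

### 3.1 Cost Functions

A *cost function* provides for each $KB$ a map $r\colon2^P\to\mathbb N$ with $r(\emptyset)=0$. Its ranking $\kappa_r$ equals $r(V(Pr))$ on the models of $L$ and $\infty$ elsewhere. We abbreviate $\mathrm{Min}_{\kappa_r}$ by $\mathrm{Min}_r$. We call $r$:

- *positive* iff $r(V)>0$ for all $V\ne\emptyset$;
- *strict* iff $V\subsetneq V'$ implies $r(V)<r(V')$;
- *certifiable* iff the condition $r(V)\le v$ is in NP, given $KB$, $V$, and $v$.

It has *height* $H$ iff $r(V)\le H(|P|)$ always holds, where $H$ is a polynomial that is nondecreasing on $\mathbb N$.

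We first collect the properties of such rankings.

**Lemma 3.1**

*(a) The constraints accepted by any ranking obey System $P$ and RM.*

*(b) If $r$ is positive and $P$ is not in conflict with $\phi$, then $\mathrm{Min}_r(\phi)$ consists of the models of $L\cup P$ with $Pr(\phi)>0$.*

*(c) If $r$ is strict and $C\in P$ is free for $\phi$, then no member of $\mathrm{Min}_r(\phi)$ falsifies $C$.*

*(d) If $\varepsilon'$ is satisfiable, and its atoms are idle and do not occur in $\varepsilon$, then $\kappa_r(\varepsilon\wedge\varepsilon'>0)=\kappa_r(\varepsilon>0)$.*

**Proof.** (a) *Ref* and *LLE* are clear. For *RW*, apply the hypothesis to $Pr(\cdot|\varepsilon)$. If $\varepsilon\rhd\neg\varepsilon'$ fails, then $\mathrm{Min}_\kappa(\varepsilon\wedge\varepsilon')\subseteq\mathrm{Min}_\kappa(\varepsilon)$, which gives *RM*. If $\varepsilon\rhd\varepsilon'$, then these two sets coincide, and on them $Pr(\cdot|\varepsilon)=Pr(\cdot|\varepsilon\wedge\varepsilon')$. This gives *Cut* and *CM*. For *Or*, note that a member of $\mathrm{Min}_\kappa(\varepsilon\vee\varepsilon')$ with $Pr(\varepsilon)>0$ lies in $\mathrm{Min}_\kappa(\varepsilon)$, and likewise for $\varepsilon'$.

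(b) The interpretations of rank 0 are exactly the models of $L\cup P$.

(c) Suppose that $Pr\in\mathrm{Min}_r(\phi)$ falsifies $C$. The set $P'=P\setminus V(Pr)$ is not in conflict with $\phi$. By strictness and minimality, $P'\cup\{C\}$ is. A minimal conflicting subset of $P'\cup\{C\}$ must then contain $C$, so $C$ is not free.

(d) Overwrite the atoms of $\varepsilon'$ in every world by a fixed assignment that satisfies $\varepsilon'$. This maps models of $L$ to models of $L$, preserves $V(Pr)$ and $Pr(\varepsilon)$, and makes $\varepsilon'$ certain. □

All our counters come from the following observation.

**Lemma 3.2** *Let $a(x)\le b(x)$ take values in $\{0,\dots,H(|P|)\}\cup\{\infty\}$, and let the conditions $a(x)\le v$ and $b(x)\le v$ be in NP. If entailment fails exactly when $a(x)=b(x)<\infty$, then the logic has level $2H(m)+1$.*

**Proof.** With $H=H(|P|)$, put $c=\max\{0,\ 2(H-a),\ 2(H-b)+1\}$. This is odd iff $a=b<\infty$, and the condition $c\ge v$ is a disjunction of NP conditions. □

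### 3.2 System Z and Depth Entailment

We begin with logics that are given by a single ranking.

**Lemma 3.3** *Let $r$ be positive, and let $\kappa_r$ always be admissible. Then acceptance by $\kappa_r$ is an intermediate logic with RM, Agr, and Irr. If $r$ is strict, then Inh holds. If $r$ is certifiable and has height $H$, then the logic has level $2H(m)+1$.*

**Proof.** Admissibility gives all g-coherent consequences. Lemma 3.1(b) gives *Agr*. It also gives containment in logical entailment, because the latter yields every $(\psi|\phi)[l,u]$ when $P$ is in conflict with $\phi$. Consistency holds since $\kappa_r$ is finite on all models of $L$.

Parts (a) and (c) of Lemma 3.1 give System $P$, *RM*, and *Inh*. Under the hypothesis of *Irr*, part (d) gives $\mathrm{Min}_r(\varepsilon\wedge\varepsilon')\subseteq\mathrm{Min}_r(\varepsilon)$, so *Irr* holds.

For $C=(\psi|\phi)[l,u]$, apply Lemma 3.2 with $a=\kappa_r(\phi>0)$ and with $b$ the least rank of a falsifier of $C$. To certify $a\le v$ or $b\le v$, guess $V$ and certify $r(V)\le v$. Then certify that a suitable model of $L$ with $V(Pr)=V$ exists. □

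The first application bounds the level of System $Z$.

**Theorem 3.4** *$z$-entailment is an intermediate logic with RM, Agr, and Irr, and it has level $2m+1$.*

**Proof.** Its cost function is $r_z(V)=\min\{i\mid V\cap Q_i=\emptyset\}$. This is positive and has height $m$, and its ranking is admissible by Lemma 3.4 of [16].

To certify $r_z(V)\le v$ for $v\le|P|$, guess sets $P=R_0\supseteq\dots\supseteq R_v$ with $V\cap R_v=\emptyset$, and certify that $R_i$ tolerates each member of $R_i\setminus R_{i+1}$. If $r_z(V)\le v$, then the guess $R_i=Q_i$ succeeds. Conversely, every successful guess has $Q_i\subseteq R_i$, by induction on $i$. Indeed, a member of $Q_{i+1}\setminus R_{i+1}$ would be tolerated by $R_i$, hence by $Q_i$, and so would lie in $P_i$. □

We next add inheritance. Refining the ranks of classical System $Z$ by the number of falsified defaults is a known idea [5, 6]. To reach the optimal level, we replace the $z$-rank by a quantity that also bounds this number.

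A sequence $C_1,\dots,C_j$ of distinct members of $P$ is *feasible* iff each $C_i$ is tolerated by $P\setminus\{C_1,\dots,C_{i-1}\}$. Listing the blocks of the $z$-partition in order gives a feasible sequence that contains all of $P$. The *depth* $d(V)$ of $V\subseteq P$ is the least length of a feasible sequence that contains $V$. Thus $|V|\le d(V)\le|P|$. We put
$$r_d(V)=\binom{d(V)}2+|V|,$$
and we define *depth entailment* as acceptance by $\kappa_{r_d}$.

**Theorem 3.5** *The ranking $\kappa_{r_d}$ is admissible. Depth entailment is an intermediate logic with RM, Agr, Irr, and Inh, and it has level $m^2+m+1$.*

**Proof.** Since $d$ is monotone, $r_d$ is strict and positive. Its height is $m(m+1)/2$. To certify $r_d(V)\le v$, guess and certify a feasible sequence that contains $V$ and whose length $j$ satisfies $\binom j2+|V|\le v$.

By g-coherence, each $C\in P$ is verified by some model of $L$. Now let a model $Pr$ of $L$ falsify $C$, and put $j=d(V(Pr))$. Then $C$ occurs in a feasible sequence of length $j$. So some model $Pr'$ of $L$ verifies $C$ and falsifies only constraints that precede $C$ in this sequence. Hence $d(V(Pr'))\le j-1$, and
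$$\kappa_{r_d}(Pr')\le\binom{j-1}2+(j-1)=\binom j2<\kappa_{r_d}(Pr).$$
This proves admissibility, and Lemma 3.3 gives the rest. □

**Example 3.6** In Example 2.1, we have $r_d(\{C_2\})=1$ and $r_d(\{C_3\})=2$. Thus the minimal interpretations for $\mathsf{penguin}$ falsify $C_2$ only. Depth entailment yields both $(\mathsf{legs}|\mathsf{penguin})[1,1]$ and $(\mathsf{fly}|\mathsf{penguin})[0,0.05]$. □

### 3.3 Logics Defined by Sets of Rankings

Rows 1, 2, and 4 come from one construction. It uses a coarse cost function, which need not be admissible, and reasons under coherence among interpretations of equal cost.

A cost function $r$ is *coarse* iff $r(V)<r(V')$ implies $r_d(V)<r_d(V')$. A *slice* is a truth assignment to the idle atoms. A *pure model* is a model of $L$ that gives probability 1 to one slice. Any model of $L$ can be moved into any slice by overwriting the idle atoms. This does not change which members of $P$ it verifies or falsifies.

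For coarse $r$, let $\mathcal K_r$ be the set of all rankings $\kappa$ such that:

- (K1) $\kappa$ is finite exactly on the pure models;
- (K2) for pure models, $\kappa_r(Pr)<\kappa_r(Pr')$ implies $\kappa(Pr)<\kappa(Pr')$;
- (K3) if a pure model falsifies some $C\in P$, then $C$ has a verifier of smaller rank in the same slice.

We say that $KB$ *skeptically $r$-entails* $C$ iff $KB\models C$ and all members of $\mathcal K_r$ accept $C$.

All members of $\mathcal K_r$ are admissible, and the restriction of $\kappa_{r_d}$ to the pure models is a member. Moreover,
$$\mathrm{Min}_\kappa(\phi)\subseteq\mathrm{Min}_r(\phi)\qquad\text{for all }\kappa\in\mathcal K_r.\tag{1}$$
To see this, move a member of $\mathrm{Min}_r(\phi)$ into the slice of a $\phi$-world in its support. The result is a pure member of $\mathrm{Min}_r(\phi)$, and (K2) gives (1).

We next describe short certificates of non-acceptance, in the spirit of those for System $P$ in [14]. A *refutation* of $C=(\psi|\phi)[l,u]$ is a sequence $Pr_0,\dots,Pr_j$ of pure models in a common slice, with $j\le|P|$, such that:

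- each constraint in $V(Pr_i)$ is verified by an earlier member of the sequence, for all $i\le j$;
- $Pr_i(\phi)=0$ for all $i<j$, and $Pr_j$ falsifies $C$.

Its *cost* is $\max_i\kappa_r(Pr_i)$, which is at least $\kappa_r(\phi>0)$.

**Lemma 3.7** *Let $r$ be coarse. Some member of $\mathcal K_r$ does not accept $C=(\psi|\phi)[l,u]$ iff $C$ has a refutation of cost $a=\kappa_r(\phi>0)$.*

**Proof.** Let $\kappa\in\mathcal K_r$, and let $Pr\in\mathrm{Min}_\kappa(\phi)$ falsify $C$. For each member of $P$ that has a verifier of rank below $\kappa(Pr)$ in the slice of $Pr$, choose such a verifier of least rank. Sort the chosen verifiers by rank and append $Pr$. By (K3) and the minimality of $Pr$, this is a refutation. By (K2) and (1), its cost is $a$.

Conversely, take a refutation of cost $a$. Order the pure models by $\kappa_r$ and break ties as follows. Among those with $\kappa_r=a$, put the members of the refutation first, in the order of their first occurrence. Compare all other pure models of equal cost by $\kappa_{r_d}$. This order has finitely many classes, so it defines a ranking $\kappa$ with (K1) and (K2).

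We check (K3). If the falsifier is one of the models put first, then the refutation supplies an earlier verifier of cost at most $a$, which has smaller rank. For any other falsifier, take a verifier of smaller $\kappa_{r_d}$-rank in the same slice. Since $r$ is coarse, its $\kappa_r$-rank is not larger, so its $\kappa$-rank is smaller.

Finally, $\kappa_r(Pr_j)=a$, and all pure models that precede $Pr_j$ give $\phi$ probability 0. So $\kappa$ does not accept $C$. □

We use three cost functions. All vanish on $\emptyset$, and for $V\ne\emptyset$ they are
$$r_0(V)=0,\qquad r_1(V)=1,\qquad r_2(V)=\binom{d(V)-1}2+|V|.$$
The logic for $r_1$ is a variant of Walley's regular extension [19] that also satisfies *Irr*.

**Theorem 3.8** *Skeptical $r$-entailment is an intermediate logic with Irr for each $r\in\{r_0,r_1,r_2\}$. For $r_0$, it has level 1. For $r_1$, it satisfies Agr and has level 3. For $r_2$, it satisfies Agr and Inh and has level $m^2-m+3$.*

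**Proof.** The functions $r_0$ and $r_1$ are coarse and certifiable, with heights 0 and 1, and $r_1$ is positive.

As for $r_2$, list the pairs $(d(V),|V|)$ in the order of $r_d$, namely $(0,0),(1,1),(2,1),(2,2),(3,1),\dots$ Along this list, $r_2$ stays constant from $(j,j)$ to $(j+1,1)$ for $j\ge1$, and it increases by one at every other step. So $r_2$ is coarse and has height $\binom m2+1$. It is strict and certifiable for the same reasons as $r_d$.

Logical entailment contains g-coherent entailment and obeys System $P$ and *Irr* [16, Theorems 4.1, 4.4, and 4.7]. It clearly obeys *Agr* and *Inh*. System $P$ is preserved by intersections, and $\mathcal K_r$ is a nonempty set of admissible rankings. Each of them is finite on all point masses that are models of $L$, which gives consistency. Hence we obtain an intermediate logic. The claims on *Agr* and *Inh* follow from (1) and Lemma 3.1(b) and (c).

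For *Irr*, suppose that some member of $\mathcal K_r$ does not accept $(\psi|\varepsilon\wedge\varepsilon')[1,1]$. Take a refutation as in Lemma 3.7. Its slice satisfies $\varepsilon'$, so it also refutes $(\psi|\varepsilon)[1,1]$. By Lemma 3.1(d), its cost is $\kappa_r(\varepsilon>0)$. Thus $\varepsilon\rhd\psi$ fails.

For the levels, let $a=\kappa_r(\phi>0)$. If $KB\not\models C$, then $a=0$, and we put $b=0$. Otherwise, let $b$ be the least cost of a refutation of $C$, or $\infty$ if there is none. By Lemma 3.7, entailment fails iff $a=b<\infty$.

The conditions $a\le v$ and $KB\not\models C$ are in NP. To certify a refutation of cost at most $v$, guess the slice, the sets $V(Pr_i)$, and the constraints that each $Pr_i$ verifies. Then certify the cost and the existence of each $Pr_i$ separately. Now Lemma 3.2 applies. □

## 4 Lower Bounds

Throughout this section, we fix an arbitrary intermediate logic. All knowledge bases have $L=\emptyset$. We first extract what the postulates force, then introduce a complexity-theoretic tool, and finally combine the two.

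### 4.1 Dominance

For mutually exclusive events $A$ and $B$, we write $A\prec B$ iff $A\vee B\rhd A$. By *LLE* and *RW*, this depends only on the equivalence classes of $A$ and $B$. The following properties are standard; compare [9].

**Lemma 4.1**

*(a) If $A\prec B$, $A$ implies $A'$, $B'$ implies $B$, and $A',B'$ are exclusive, then $A'\prec B'$.*

*(b) $A\prec\bot$. If $A\prec B$ and $A\prec B'$, then $A\prec B\vee B'$.*

*(c) If $A,B,D$ are pairwise exclusive, $A\vee D\prec B$, and $B\prec D$, then $A\prec B\vee D$.*

**Proof.** (a) *RW* and *CM* give $A\vee B'\rhd A'$. Combine this with $A'\rhd A'$ by *Or*.

(b) Use *Ref* and *Or*.

(c) By (a), $A\vee B\prec D$. So $A\vee B\vee D$ yields both $A\vee D$ and $A\vee B$. Now use *And*. □

The next lemma describes the choices that a logic must make within a dominating event.

**Lemma 4.2** *Let $e_j$ $(j\in J)$ and $f_o$ $(o\in O)$ be finitely many pairwise exclusive events. Put $E=\bigvee_je_j$, $U=\bigvee_of_o$, and $A_j=\bigvee_{j'\ne j}e_{j'}$. Suppose that $E$ is satisfiable and $E\prec U$.*

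*(a) There is $j^*\in J$ such that $\phi\rhd\neg e_{j^*}$ fails whenever $e_{j^*}$ implies $\phi$ and $\phi$ implies $E\vee U$.*

*(b) Suppose that NR holds. Then, for all but at most one $j\in J$, there is at most one $o\in O$ with $A_j\not\prec f_o$.*

**Proof.** (a) We have $E\vee U\rhd E$. By *And* and consistency, $E\vee U\rhd\neg e_{j^*}$ fails for some $j^*$. For $\phi$ as stated, *Ref* and *RW* give $(E\vee U)\wedge\neg\phi\rhd\neg e_{j^*}$. So $\phi\rhd\neg e_{j^*}$ would contradict the choice of $j^*$, by *Or*.

(b) Suppose that $A_j\not\prec f_o$ for two values of $o$. Let $o'\in O$ be arbitrary, and choose $o\ne o'$ with $A_j\not\prec f_o$. By Lemma 4.1(a), $E\vee f_o\vee f_{o'}\rhd E$. Applying *NR* with $\varepsilon'=A_j\vee f_o$ gives $A_j\prec f_o$ or $e_j\prec f_{o'}$, and so the latter holds. By Lemma 4.1(a), $A_{j'}\prec f_{o'}$ for all $j'\ne j$ and all $o'$. □

### 4.2 Hard Distributions

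Kadin [11] separated the levels of the Boolean hierarchy, under our assumption, by means of single hard unsatisfiable formulas. We need distributions instead, because the choices of a logic may depend on the syntax of the formulas. The proof is the familiar minimax and sampling argument of [10, 15], applied to nondeterministic circuits.

We read each binary string of length $n$ as a formula over the atoms $y_1,\dots,y_n$, where malformed strings denote $\bot$. We write $\mathrm{Prob}$ for probabilities over our own random choices.

**Lemma 4.3** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $p$ be a positive polynomial. For infinitely many $n$, there are distributions $\mathcal D_1$ on satisfiable and $\mathcal D_0$ on unsatisfiable formulas of length $n$ such that every nondeterministic circuit $G$ of size at most $p(n)$ satisfies*
$$\mathrm{Prob}_{F\sim\mathcal D_0}[G\text{ accepts }F]\ \le\ \mathrm{Prob}_{F\sim\mathcal D_1}[G\text{ accepts }F]+1/p(n).$$

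**Proof.** Consider a length $n$ for which no such distributions exist. We construct a nondeterministic circuit of polynomial size that accepts exactly the unsatisfiable formulas of length $n$. This is trivial unless both kinds of formulas occur.

Consider the finite zero-sum game in which one player picks an unsatisfiable $F_0$ and a satisfiable $F_1$, and the other picks $G$ and receives $G(F_0)-G(F_1)$. Its value exceeds $1/p(n)$, since otherwise the marginals of an optimal strategy of the first player would be the desired distributions. By the minimax theorem, some distribution on circuits accepts every unsatisfiable formula with a probability that exceeds that of every satisfiable formula by more than $1/p(n)$.

Sample $O(n\,p(n)^2)$ circuits from it. By Hoeffding's inequality and a union bound over the $2^n$ inputs, there are a sample and a threshold $\theta$ such that a formula is unsatisfiable iff at least $\theta$ sampled circuits accept it. This condition is monotone in the sampled circuits, so it has a nondeterministic circuit of polynomial size.

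If this happened for almost all $n$, we would have $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, contrary to the assumption. □

### 4.3 Layered Knowledge Bases

A *pattern* is a sequence $\mathbf V=(V_0,\dots,V_h)$ of subsets of $\{1,\dots,m\}$ in which $V_0=\emptyset$, every $i\le m$ occurs, and the first occurrences $t_i=\min\{t\mid i\in V_t\}$ satisfy $t_1<\dots<t_m$.

Let $E_0,\dots,E_h$ be pairwise exclusive satisfiable events, called *layers*. We write $E_{\ge t}$ and $E_{>t}$ for the disjunctions of the layers with the indicated indices. The *layered knowledge base* with pattern $\mathbf V$ has $L=\emptyset$ and the $m$ constraints
$$C_i=(\neg\nu_i\,|\,E_{\ge t_i-1})[1,1],\qquad\text{where }\nu_i=\bigvee\{E_t\mid i\in V_t\}.$$

A point mass in $E_t$ falsifies exactly the $C_i$ with $i\in V_t$, and a point mass in $E_{t_i-1}$ verifies $C_i$. Give rank $t$ to one point mass in $E_t$, for each $t$, and rank $\infty$ to all other interpretations. This ranking is admissible, so the knowledge base is g-coherent.

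Let $S\subseteq\{0,\dots,h\}$ be nonempty. We call $(\mathbf V,S)$ *forcing* iff, for every layered knowledge base with pattern $\mathbf V$ and every $t\in S$, one of the following holds:

- (F1) the logic satisfies *NR*, and $E_t\prec E_{>t}$;
- (F2) $A\prec E_{>t}$ for every satisfiable $A$ that implies $E_t$.

The following theorem is the core of the lower bounds. It shows that each layer in $S$ uses up two values of any counter.

**Theorem 4.4** *There is an absolute constant $\gamma$ with the following property. Suppose that $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $c$ be a counter for the logic on a set $\mathcal X$. Then the following holds for infinitely many $n$. If $(\mathbf V,S)$ is forcing, $h\le n$, and $\mathcal X$ contains all instances whose knowledge base is layered with pattern $\mathbf V$, then some such instance $x$ of size at most $n^\gamma$ has $c(x)\ge2|S|-1$.*

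**Proof.** Let $M$ be the NP machine of the counter. Take $n$, $\mathcal D_0$, and $\mathcal D_1$ from Lemma 4.3, for a polynomial $p(n)\ge(6n+6)^5$ that depends only on $M$ and is specified below. Put $s=6(h+1)$ and $K=2|S|-1$.

*The knowledge base.* For $t\le h$ and $j\in J=\{1,\dots,s^3\}$, let the events $\mathit{ad}_{t,j}$ be distinct complete conjunctions of literals over $O(\log s)$ new atoms. Let $\Phi$ consist of these atoms and $y_1,\dots,y_n$. Given formulas $F_{t,j}$ of length $n$, called *guards*, define the *cells* and the layers by
$$e_{t,j}=\mathit{ad}_{t,j}\wedge F_{t,j},\qquad E_t=\bigvee_{j\in J}e_{t,j}.$$
The cells are pairwise exclusive. We use the layered knowledge base for these layers.

*The query.* Independently for each $t\le h$, choose uniformly a set $X_t\subseteq J$ of size $s^2$, then a set $Y_t\subseteq X_t$ of size $s$, and then an element $\rho_t\in Y_t$. The query is $(\psi|\phi)[1,1]$, where
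$$\phi=\bigvee_{t\in S}\ \bigvee_{j\in X_t\setminus\{\rho_t\}}e_{t,j},\qquad\psi=\bigvee_{t\in S}\ \bigvee_{j\in Y_t}e_{t,j}.$$

*The stages.* There are two stages $(t,0)$ and $(t,1)$ for each $t\in S$. We number them $\tau=0,\dots,K$ in lexicographic order. At each stage, the following positions are *live*:

| Stage | Layer $t'<t$ | Layer $t$ | Layer $t'>t$ |
|---|---|---|---|
| $(t,0)$ | $\{\rho_{t'}\}$ | $X_t$ | $J$ |
| $(t,1)$ | $\{\rho_{t'}\}$ | $Y_t$ | $J$ |

Draw the guards independently, from $\mathcal D_1$ at live positions and from $\mathcal D_0$ elsewhere. Let $x_\tau$ be the resulting random instance at stage $\tau$. Each layer has a live position, so $x_\tau\in\mathcal X$. The size of $x_\tau$ is bounded by a fixed polynomial in $n$.

At both stages $(t,0)$ and $(t,1)$, the cells of $\phi$ in layers before $t$ are unsatisfiable. So $\phi$ implies $E_{\ge t}$. Also, $E_t\prec E_{>t}$ by (F1) or (F2). Note that the knowledge base depends only on the guards.

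*Claim 1. At stage $(t,0)$, the query is entailed with probability at most $1/s$.*

Condition on the guards and on $X_t$. Then $Y_t$ is still uniform. Apply Lemma 4.2(a) to the live cells of layer $t$ and all cells of later layers, and obtain $j^*\in X_t$. With probability $1-1/s$, we have $j^*\notin Y_t$. In this case, $e_{t,j^*}$ implies $\phi\wedge\neg\psi$. So $\phi\rhd\psi$ would give $\phi\rhd\neg e_{t,j^*}$, which fails.

*Claim 2. At stage $(t,1)$, the query is entailed with probability at least $1-2/s$.*

Here $\phi$ is equivalent to $A\vee B$, where $A=\bigvee_{j\in Y_t\setminus\{\rho_t\}}e_{t,j}$, and $B$ is the disjunction of the cells of $\phi$ in later layers. The event $A$ is satisfiable and implies $\psi$. So it suffices to have $A\prec B$. Under (F2), this always holds by Lemma 4.1(a).

Under (F1), condition on the guards and on $Y_t$. Then $\rho_t$ and the sets $X_{t'}$ with $t'>t$ are still uniform and independent. By Lemma 4.2(b), with probability at least $1-1/s$ over $\rho_t$, at most one later cell $e_{t',j}$ has $A\not\prec e_{t',j}$. Given $\rho_t$, this cell has $j\in X_{t'}$ with probability $1/s$. Hence, with probability at least $1-2/s$, the event $A$ dominates every cell of $B$. Then $A\prec B$ by Lemma 4.1(b).

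*Claim 3. For $\tau<K$ and $0\le v\le K$, we have $\mathrm{Prob}[c(x_\tau)\ge v]\ge\mathrm{Prob}[c(x_{\tau+1})\ge v]-1/s$.*

Fix all $X_t$, $Y_t$, and $\rho_t$. Every position that is live at stage $\tau+1$ is live at stage $\tau$. So we pass from stage $\tau$ to stage $\tau+1$ by switching at most $(h+1)s^3\le s^4$ guards from $\mathcal D_1$ to $\mathcal D_0$, one at a time.

For one switch, fix all other guards. As a function of the remaining guard, the acceptance of $(x,v)$ by $M$ is computed by a nondeterministic circuit. Its size is bounded by a polynomial in $n$ that depends only on $M$, and we take $p$ to be at least this polynomial. By Lemma 4.3 and averaging, each switch raises the acceptance probability by at most $1/p(n)\le s^{-5}$. This proves the claim.

*Conclusion.* Put $\pi_\tau=\mathrm{Prob}[c(x_\tau)\ge K-\tau]$, so that $\pi_K=1$. For $\tau<K$, Claim 3 shows that $c(x_\tau)\ge K-\tau-1$ with probability at least $\pi_{\tau+1}-1/s$. Since $K$ is odd, Claims 1 and 2 show that $c(x_\tau)$ has the parity of $K-\tau$ with probability at least $1-2/s$. When both events occur, $c(x_\tau)\ge K-\tau$. Hence $\pi_\tau\ge\pi_{\tau+1}-3/s$, and
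$$\pi_0\ge1-\frac{3K}s\ge1-\frac{2h+1}{2h+2}>0.\qquad\Box$$

### 4.4 The Cost of the Postulates

It remains to find long forcing patterns. The next lemma provides the two steps from which we build them.

**Lemma 4.5** *Consider a layered knowledge base and an index $t<h$ with $E_{t+1}\prec E_{>t+1}$.*

*(a) If $t+1=t_i$ for some $i$, then $E_t\prec E_{>t}$.*

*(b) If Inh holds and $V_{t+1}=V_t\cup\{i\}$ with $i\notin V_t$, then (F2) holds at $t$.*

**Proof.** Put $B=E_{t+1}$ and $D=E_{>t+1}$.

(a) The constraint $C_i$ is a g-coherent consequence, so $E_t\vee B\vee D\rhd\neg\nu_i$. Since $B$ implies $\nu_i$, we get $E_t\vee D\prec B$. Now apply Lemma 4.1(c).

(b) Let $A$ be satisfiable and imply $E_t$, and put $\phi=A\vee B$. For $j\in V_t$, the event $\phi$ implies $\nu_j$, and so $\{C_j\}$ is in conflict with $\phi$. A point mass in $A$ is a model of all other constraints. Hence the minimal sets in conflict with $\phi$ are exactly these singletons, and $C_i$ is free for $\phi$.

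Since $t_i\le t+1$, the event $\phi$ implies the conditioning event of $C_i$. By *Inh*, $\phi\rhd\neg\nu_i$, and thus $A\prec B$. Lemma 4.1(a) and (c) give $A\prec B\vee D$. □

We can now state the main result. Since *RM* implies *NR*, it covers every subset of the five postulates.

**Theorem 4.6** *Fix a row of Table 1, with level $k(m)$.*

*(a) Some intermediate logic satisfies all postulates listed in that row, has level $k(m)$, and is decidable with $\lceil\log_2(k(m)+1)\rceil$ calls to an NP oracle.*

*Now suppose that $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and consider any intermediate logic that satisfies the required postulates of that row.*

*(b) For every $m\ge1$, on the instances with at most $m$ conditional constraints, the logic does not have level $k(m)-1$, and it is not decidable with fewer than $\lceil\log_2(k(m)+1)\rceil$ calls.*

*(c) In rows 3–5, the logic is not decidable with $o(\log N)$ calls on instances of size $N$.*

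**Proof.** Part (a) follows from Theorems 3.4, 3.5, and 3.8 and Lemma 2.2(a).

(b) For row 1, note that the empty knowledge base yields $\phi\rhd\bot$ iff $\phi$ is unsatisfiable. So level 0 is impossible, and an algorithm without calls would give $\mathrm P=\mathrm{NP}$. For each other row, we exhibit a forcing pair with at most $m$ constraints and $2|S|-1=k(m)$. Observe that (F2) always holds at $t=h$.

*Row 2.* Take $\mathbf V=(\emptyset,\{1\})$ and $S=\{0,1\}$. Let $A$ be satisfiable and imply $E_0$. Then $P$ is not in conflict with $A\vee E_1$, and all models of $P$ have $Pr(E_1)=0$. So *Agr* gives $A\prec E_1$.

*Row 3.* Take $\mathbf V=(\emptyset,\{1\},\dots,\{m\})$ and $S=\{0,\dots,m\}$. Lemma 4.5(a) gives (F1) for all $t$, by downward induction.

*Rows 4 and 5.* Take the pattern
$$\emptyset;\quad\{1\};\quad\{2\},\{1,2\};\quad\{3\},\{1,3\},\{1,2,3\};\quad\dots$$
For $i=1,\dots,m$, the $i$-th block after $\emptyset$ consists of the sets $\{1,\dots,j-1\}\cup\{i\}$ with $j=1,\dots,i$. So $h=m(m+1)/2$.

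Let $T$ be the set of the last positions of the blocks $1,\dots,m-1$. Lemma 4.5(a) applies at each $t\in T$, and Lemma 4.5(b) applies at every other $t<h$. By downward induction, $E_t\prec E_{>t}$ for all $t$, and (F2) holds for all $t\notin T$.

For row 4, take $S=\{0,\dots,h\}\setminus T$, so that $2|S|-1=m^2-m+3$. For row 5, (F1) holds on $T$. So we take $S=\{0,\dots,h\}$, and $2|S|-1=m^2+m+1$.

In rows 2–5, Theorem 4.4 now shows that every counter on the instances with at most $m$ constraints reaches $k(m)$. If $q$ calls suffice, then $2^q\ge k(m)$ by Lemma 2.2(b). As $k(m)$ is odd and at least 3, we get $2^q\ge k(m)+1$.

(c) By Lemma 2.2(b), such an algorithm would give a counter on all instances with values $O(N^{1/(2\gamma)})$. For each large $n$ provided by Theorem 4.4, use the above pattern with the largest $m$ such that $h\le n$. Then $|S|=\Omega(n)$. We obtain an instance of size at most $n^\gamma$ on which the counter is both $\Omega(n)$ and $O(\sqrt n)$, which is impossible for large $n$. □

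Consistency cannot be dropped from Theorem 4.6, since logical entailment satisfies all the other requirements and is in coNP.

The proofs for rows 3–5 involve only constraints with the interval $[1,1]$. From the first condition on intermediate logics, they use only that the members of $P$ are entailed. These lower bounds therefore hold, with the same proofs, for every consistent notion of classical default entailment that entails the given defaults and obeys System $P$ and the required postulates.

Finally, Theorem 4.4 shows how far lexicographic entailment is from the optimum of row 5.

**Theorem 4.7** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. For every $m\ge1$, deciding lex-entailment on instances with at most $m$ conditional constraints needs at least $m+1$ calls to an NP oracle.*

**Proof.** The ranking for *lex*-entailment comes from a strict cost function. It refines the ranking for $z$-entailment and is thus admissible. By Lemma 3.3, it defines an intermediate logic.

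Let $h=2^m-1$, and define $V_t$ by $t=\sum_{i\in V_t}2^{i-1}$. Then $t_i=2^{i-1}$. A world that verifies $C_i$ either lies in $E_{t_i-1}$ and falsifies exactly $C_1,\dots,C_{i-1}$, or it falsifies some $C_{i'}$ with $i'>i$. So among its own members, $\{C_j,\dots,C_m\}$ tolerates exactly $C_j$. The $z$-partition is therefore $(\{C_1\},\dots,\{C_m\})$.

It follows that a point mass in $E_t$ is lexicographically preferred to every interpretation with $Pr(E_{>t})>0$. Hence (F2) holds for all $t$. By Theorem 4.4, every counter reaches $2^{m+1}-1$, and Lemma 2.2(b) completes the proof. □

## 5 Summary and Outlook

Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we have determined the least level and the least number of NP oracle calls of an intermediate logic, for each combination of five postulates and each bound on the number of conditional constraints. The three defects of entailment under coherence identified in [16] have very different costs. Irrelevance can be restored within coNP, and agreement with logical entailment takes one more oracle call. Even Negation Rationality costs as much as all of System $Z$. Lexicographic entailment, in contrast, can be improved: depth entailment satisfies the same five postulates with exponentially fewer calls.

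Two questions remain open. Our lower bounds use arbitrary propositional events, and it would be interesting to know the corresponding table when all events are conjunctions of atoms. We also do not know whether the exact bound of row 5 can be attained by a logic that contains $z$-entailment.
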